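\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\wm}{\omega}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{rem}{Remark}

\begin{document}

\title{Sharp Bounds on the Backward Information Flow Rate for Non-Amplifying One-Way Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang's data-driven information flow rate (IFR) can be positive from a receiver to its driver even when there is no feedback. We ask how large this backward flow can be. We consider stationary processes in which the receiver is a causal linear response to the driver, with gain at most one in standardized units, plus uncorrelated noise. For nondeterministic processes with a common auto-correlation function, this says exactly that the receiver does not Granger-cause the driver. We determine the exact range of the backward IFR for every zero-lag correlation and every sampling step when the driver's spectrum is a log-concave mixture of Gaussians. This covers the Mat\'ern kernels with $\nu\ge 1/2$ and, as a limit case, the square exponential kernel. For continuous sampling we treat a larger class, which includes damped oscillators. The endpoints of the range are attained by first-order all-pass filters that do not depend on the step. In these settings the backward IFR is less than one nat per correlation time, and the constant is sharp for mean-square differentiable drivers. For differentiable, nondeterministic processes that share a positive kernel from these classes, we obtain the exact IFR thresholds above which Granger causality must be present in one direction, and in both.
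\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{D}{eciding} which of two observed signals drives the other is a basic task of time series analysis. Wiener-Granger causality (WGC) addresses it by comparing predictions based on entire histories~\cite{Granger69}, and for Gaussian processes it is equivalent to transfer entropy~\cite{Barnett09}. The data-driven \emph{information flow rate} (IFR) of Liang~\cite{Liang14} needs correlations at only two lags. This economy has made it popular in applications such as climate attribution~\cite{Stips16}.

Liang's exact flow from $X_2$ to $X_1$ vanishes if $X_2$ is absent from the equation of motion of $X_1$~\cite{Liang16}. The data-driven statistic is derived from a first-order linear model and need not have this property. Spurious flows have been attributed to correlated noise~\cite{Goulet21} and to coarse sampling~\cite{Liang23}. Model-based estimators have been developed for colored noise~\cite{Lien24} and for latent variables~\cite{Yang26}.

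Hristopulos~\cite{dth24} expressed the large-sample limit of the statistic, the \emph{equilibrium IFR}, through covariance kernels. He proved that for mean-square differentiable processes the two flows are opposite in the continuous-sampling limit, so that only their sign can indicate a direction. In his time-delay models the flow is positive from driver to receiver. In the opposite direction it is negative, or zero for matching exponential kernels. He also asked whether the IFR has a deeper connection with WGC.

A delay is only one of many causal responses, and others reverse the sign. This suggests the question studied here: \emph{given the driver's kernel, how much information can appear to flow backward when there is no feedback?} We show that the answer is ``arbitrarily much'' if the driver is differentiable and the response may amplify. For non-amplifying responses we find the exact answer for the kernels used in~\cite{dth24}, and for many others. Non-amplification is automatic when the two processes share an auto-correlation function, as they do in the simulations of~\cite{dth24}.

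That a causal filter can appear to anticipate its input is well known from work on negative group delay~\cite{Voss16}, where out-of-band gain is recognized as the price of anticipation~\cite{Kitano03}. The idea that causality limits advance but not delay goes back to Wigner~\cite{Wigner55}. A different bound on the short-time asymmetry of cross-correlations, in terms of thermodynamic forces in Markov jump processes, is given in~\cite{Ohga23}. The closest optimization problem we know of is due to Wildi~\cite{Wildi26}. In discrete time, he maximizes the correlation of a causal filter's output with a future input value, given its correlation with the present value. His normalization is unit variance, which reduces the problem to plane geometry.

A bound on the gain at every frequency leads instead to an extremal problem in the Hardy space $\mH^\infty$. The duality theory of such problems is classical~\cite{Macintyre50},~\cite[Ch.~8]{Duren70}. For rational data it yields extremal Blaschke products, with a bound on the degree that grows with the order of the data. We construct an explicit dual solution and prove its positivity by convexity and total positivity~\cite{Karlin68}. This shows that degree one suffices throughout our kernel classes, whether the spectrum is rational or not. To our knowledge, this extremal property and the resulting IFR bounds are new.

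Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:models} introduces the couplings and the kernel classes. Section~\ref{sec:general} treats general kernels, and Section~\ref{sec:range} determines the exact IFR range. Section~\ref{sec:wgc} draws the consequences for WGC. Examples, discussion and conclusions follow in Sections~\ref{sec:examples}--\ref{sec:conclusion}. The longer proofs are in the appendices.

\subsection{Summary of main results}

The driver has an integrable auto-correlation function $\rho$ with positive spectral density. Its correlation time is $\tau_c=\int_{\R}\rho$. Items 1--3 concern non-amplifying one-way couplings (Definition~\ref{defi:oneway}).

\begin{enumerate}
\item For every such $\rho$ and every positive sampling step, we give a formula for the supremum of the backward IFR. It is zero at all steps only for exponential $\rho$ (Theorem~\ref{theor:general}).

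\item For kernels in the class $\mL$ of Definition~\ref{defi:classes}, a single first-order all-pass filter maximizes the correlation with the driver's future at all horizons, given the zero-lag correlation (Theorem~\ref{theor:allpass}). This yields the exact range of the backward IFR at every step. In the continuous-sampling limit the result extends to a larger class $\mC$ (Theorem~\ref{theor:range}).

\item In both cases the backward IFR is less than $1/\tau_c$. For mean-square differentiable drivers and continuous sampling, $1/\tau_c$ is the supremum (Corollary~\ref{corol:onenat}).

\item For differentiable, nondeterministic processes with a common positive kernel in $\mC$, two explicit thresholds separate the IFR values that leave the direction undetermined, those that force WGC in the indicated direction, and those that force it in both (Theorem~\ref{theor:regimes}). Theorem~\ref{theor:robust} gives a quantitative version of the one-nat bound that allows feedback and a bounded ratio of spectra.
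\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

The processes $X_1(t),X_2(t)$, $t\in\R$, are real, jointly weakly stationary and mean-square continuous. They have zero mean and unit variance. Following~\cite{dth24}, we write $\rho_{i,j}(\tau)=\E[X_i(t-\tau)X_j(t)]$ and $r=\rho_{1,2}(0)$, and we assume $|r|<1$.

\emph{Throughout the paper}, the auto-correlation function (ACF) $\rho\triangleq\rho_{1,1}$ is absolutely integrable, and its spectral density $f(\wm)=\int_\R\rho(t)e^{-\imath\wm t}\di t$ is positive everywhere. The \emph{correlation time} is $\tau_c\triangleq f(0)$. The process $X_1$ is mean-square differentiable if $\lambda_2\triangleq\frac{1}{2\pi}\int_\R\wm^2f\,\di\wm$ is finite. It is \emph{nondeterministic} if $\int_\R(1+\wm^2)^{-1}\log f\,\di\wm>-\infty$. We use the transforms
\[
\hat h(z)\triangleq\int_0^\infty h(t)e^{-zt}\,\di t,
\qquad
u^\vee(s)\triangleq\frac{1}{2\pi}\int_\R u(\wm)e^{-\imath\wm s}\,\di\wm ,
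\]
the second in the $L^2$ sense when necessary.

\begin{defi}[Equilibrium IFR~\cite{dth24}]
For a sampling step $\delta>0$,
\begin{equation}
\label{eq:ifr}
T_{i\to j}(\delta)\triangleq\frac{r}{1-r^2}\,\frac{\rho_{i,j}(\delta)-r\rho_{j,j}(\delta)}{\delta}.
\end{equation}
The limit $\delta\to0_+$, when it exists, is denoted by $T_{i\to j}(0)$ or $\mT_{i\to j}$.
\end{defi}

For second-order ergodic processes, \eqref{eq:ifr} is the large-sample limit of Liang's statistic. If $X_1$ is mean-square differentiable, then $\mT_{2\to1}=r\rho_{2,1}'(0)/(1-r^2)$. If both processes are, then $\mT_{1\to2}=-\mT_{2\to1}$~\cite{dth24}.

The Hardy spaces of the half-plane $\re z>0$ are denoted by $\mH^2$ and $\mH^\infty$. We identify their elements with their boundary values at $z=\imath\wm$. By the Paley-Wiener theorem~\cite[Ch.~11]{Duren70}, a function $u\in L^2(\R)$ lies in $\mH^2$ if and only if $u^\vee=0$ almost everywhere on $s>0$. Multiplication by an element of $\mH^\infty$ preserves $\mH^2$. The product of two elements of $\mH^2$ has zero integral over $\R$.

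\begin{defi}[Granger causality]
Let $\mathcal M_i$ be the closed linear span of $\{X_i(t):t\le0\}$. Let $\mathcal E$ be the closed span of the errors made in predicting $X_1(t)$, $t>0$, by projection on $\mathcal M_1$. Denote by $\eta\in[0,1]$ the supremum of the correlations between elements of $\mathcal M_2$ and elements of $\mathcal E$. We say that $X_2$ \emph{Granger-causes} $X_1$ if $\eta>0$. The other direction is defined by exchanging the indices.
\end{defi}

Thus $\eta=0$ means that the past of $X_2$ improves the linear prediction of $X_1$ at no horizon.

\section{One-Way Couplings and Kernel Classes}
\label{sec:models}

\subsection{Non-amplifying one-way coupling}

Let $\mS$ be the set of $H\in\mH^\infty$ with $\|H\|_\infty\le1$ and $H(\bar z)=\overline{H(z)}$. These are the real causal filters with gain at most one. We write $HX_1$ for the output of the filter with frequency response $H(\imath\wm)$.

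\begin{defi}[Non-amplifying one-way coupling]
\label{defi:oneway}
The pair $(X_1,X_2)$ is a \emph{non-amplifying one-way coupling} if $X_2=HX_1+Y$, where $H\in\mS$ and $Y$ is uncorrelated with $X_1$ at all lags. We then call $T_{2\to1}$ the \emph{backward IFR}.
\end{defi}

The delayed regression model of~\cite{dth24} corresponds to $H(z)=ge^{-z\tau_\ast}$ with $0<g\le1$. Every $H\in\mS$ is realized by a Gaussian pair with $\rho_{2,2}=\rho$: take $Y$ independent of $X_1$, with spectral density $(1-|H|^2)f$.

For a coupling with filter $H$ we have $\rho_{2,1}=c_H\triangleq(Hf)^\vee$, $r=c_H(0)$, and
\begin{equation}
\label{eq:N}
T_{2\to1}(\delta)=\frac{r}{1-r^2}\,N_\delta(H),
\qquad
N_\delta(H)\triangleq\frac{c_H(\delta)-\rho(\delta)c_H(0)}{\delta}.
\end{equation}
The functional $N_\delta$ is linear and vanishes on constant filters. The IFR is unchanged by $H\mapsto-H$.

The next lemma links Definition~\ref{defi:oneway} to WGC. Its second statement is the classical characterization of feedback-free pairs~\cite{Sims72,Caines75}.

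\begin{lemma}[Relation to WGC]
\label{lemma:granger}
Let $X_1$ be nondeterministic, and let $X_2$ have a spectral density $f_2\le g^2f$ for a constant $g>0$.
\begin{enumerate}
\item There are $G\in L^\infty(\R)$ and $H\in g(1+\eta)\mS$ such that $\rho_{2,1}=(Gf)^\vee$ and $\|G-H\|_\infty\le g\eta$.
\item If $\rho_{2,2}=\rho$, then $(X_1,X_2)$ is a non-amplifying one-way coupling if and only if $X_2$ does not Granger-cause $X_1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Projection on the closed span of all the $X_1(t)$ gives $X_2=GX_1+Y$, with $Y$ uncorrelated with $X_1$ and $G$ a real, possibly non-causal filter. Since $|G|^2f\le f_2$, we have $|G|\le g$.

Write $f=|w|^2$ with $w\in\mH^2$ outer. The map $X_1(t)\mapsto e^{\imath\wm t}w$ extends to an isometry from the complex span of $X_1$ onto $L^2(\di\wm/2\pi)$. It takes $\mathcal M_1$ onto $\mH^2$~\cite{Dym76}, and hence $\mathcal E$ onto $L^2\ominus\mH^2$. Let $\Pi_-$ be the projection on the latter space.

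Take a finite sum $\Xi=\sum_k\alpha_kX_2(t_k)$ with $t_k\le0$, and put $u=w\sum_k\alpha_ke^{\imath\wm t_k}$. Then $\|\Xi\|\le g\|u\|$, and the projection of $\Xi$ on $\mathcal E$ corresponds to $\Pi_-(Gu)$. Therefore $\|\Pi_-(Gu)\|\le g\eta\|u\|$ on a dense subset of $\mH^2$. Nehari's theorem~\cite{Nehari57,Peller03} states that the norm of $u\mapsto\Pi_-(Gu)$ on $\mH^2$ equals $\min_{H\in\mH^\infty}\|G-H\|_\infty$. Averaging a minimizer $H(z)$ with $\overline{H(\bar z)}$ proves (1).

For (2), take $g=1$. If $\eta=0$, then $G=H\in\mS$. Conversely, $G\in\mS$ gives $\Pi_-(Gu)=0$ for all the above $u$, so $\eta=0$.
\end{IEEEproof}

Without the restriction on the gain there is no uniform bound on the backward flow.

\begin{propo}[Amplifying responses]
\label{propo:gain}
Let $X_1$ be mean-square differentiable and $g>1$. Then $\mT_{2\to1}$ is unbounded above over the unit-variance responses $X_2=HX_1$ with $H\in g\mS$.
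\end{propo}

\begin{IEEEproof}
The filter $(1+g\epsilon z)/(1+\epsilon z)$ has gain between $1$ and $g$, so it stays in $g\mS$ when its output is standardized. The output is $X_1+\epsilon(g-1)Z_\epsilon$, where $Z_\epsilon\to\dot X_1$ in mean square as $\epsilon\to0$. The derivative $\dot X_1(t)$ has variance $\lambda_2$ and is uncorrelated with $X_1(t)$. Hence $r\to1$, $1-r^2\sim\epsilon^2(g-1)^2\lambda_2$, and $\rho_{2,1}'(0)=\E[X_2\dot X_1]\sim\epsilon(g-1)\lambda_2$. It follows that $\mT_{2\to1}\sim1/[\epsilon(g-1)]$.
\end{IEEEproof}

\subsection{Two classes of covariance kernels}

\begin{defi}[Classes $\mL$ and $\mC$]
\label{defi:classes}
The ACF $\rho$ belongs to $\mL$ if
\[
f(\wm)=\int_0^\infty e^{-s\wm^2}m(s)\,\di s
\]
for an integrable, log-concave function $m\ge0$ on $(0,\infty)$, or if $\rho$ is a square exponential (the case of a point mass). It belongs to $\mC$ if $\int_\R|t\rho(t)|\,\di t<\infty$ and $P(x)\triangleq1/f(\sqrt x)$ is convex on $[0,\infty)$.
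\end{defi}

The Mat\'ern spectrum $f\propto(\lambda^2+\wm^2)^{-\nu-1/2}$ has $m(s)\propto s^{\nu-1/2}e^{-\lambda^2s}$. It therefore belongs to $\mL$ for all real $\nu\ge1/2$. Products of such spectra also belong to $\mL$, because convolution preserves log-concavity. The harmonic oscillator driven by white noise has a convex quadratic $P$ and belongs to $\mC$ for every positive damping.

The proofs use the cosine transform of the shifted ACF,
\[
K(t,\xi)\triangleq2\int_0^\infty\rho(t+u)\cos(\xi u)\,\di u,\qquad t\ge0,
\]
and the divided difference $P[x,y]\triangleq[P(x)-P(y)]/(x-y)$.

\begin{lemma}[Properties of the classes]
\label{lemma:classes}
\begin{enumerate}
\item If $\int_\R|t\rho(t)|\,\di t<\infty$, then for $\wm^2\ne\xi^2$
\begin{equation}
\label{eq:sine}
\int_0^\infty K(t,\xi)\sin(\wm t)\,\di t
=\wm\,\frac{f(\xi)-f(\wm)}{\wm^2-\xi^2}
=\wm f(\xi)f(\wm)P[\wm^2,\xi^2].
\end{equation}
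\item If $\rho\in\mL$, then $\rho$ and $D\triangleq-\rho'$ are positive on $(0,\infty)$. For every $\xi$, the ratio $K(t,\xi)/D(t)$ is nonincreasing in $t>0$.
\item $\mL\subset\mC$. For $\rho\in\mC$, the function $(1+\wm^2)f(\wm)$ is bounded.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:classes}.
\end{IEEEproof}

\section{Largest Backward IFR for General Kernels}
\label{sec:general}

The departure of $\rho$ from an exponential is measured by
\[
R_\delta(t)\triangleq\frac{\rho(t)\rho(\delta)-\rho(t+\delta)}{\delta},\qquad t\ge0 .
\]
If $H=1-\hat h$ with $h$ real and integrable, then $c_H(\tau)=\rho(\tau)-\int_0^\infty h(t)\rho(t+\tau)\,\di t$. Consequently
\begin{equation}
\label{eq:impulse}
1-c_H(0)=\int_0^\infty h\rho\,\di t,\qquad N_\delta(H)=\int_0^\infty hR_\delta\,\di t .
\end{equation}

\begin{theorem}[Supremum of the backward IFR]
\label{theor:general}
For $\delta>0$ define
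\[
M_\delta(\xi)\triangleq\frac{2}{f(\xi)}\int_0^\infty R_\delta(t)\cos(\xi t)\,\di t .
\]
The supremum of $T_{2\to1}(\delta)$ over all non-amplifying one-way couplings equals $\frac12\sup_\xi M_\delta(\xi)\in[0,\infty]$. It is zero for every $\delta>0$ if and only if $\rho(t)=e^{-\lambda|t|}$ for some $\lambda>0$.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} Suppose that $M\triangleq\sup_\xi M_\delta(\xi)$ is finite. The function $\varphi(s)=M\rho(s)-R_\delta(|s|)$ is bounded, continuous and integrable. Its Fourier transform is $\psi=(M-M_\delta)f\ge0$. Hence $\psi$ is integrable, and $\frac1{2\pi}\int\psi=\varphi(0)=M$. In particular, $M\ge0$.

Put $L(\wm)=M+[e^{-\imath\wm\delta}-\rho(\delta)]/\delta$. Then $(Lf)^\vee=\varphi$ on $s>0$, so $Lf-\psi\in\mH^2$. For $H\in\mS$ it follows that $(HLf)^\vee=(H\psi)^\vee$ on $s>0$. Both sides are continuous, and letting $s\to0$ gives
\[
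Mr+N_\delta(H)=\frac1{2\pi}\int_\R H\psi\,\di\wm\le M .
\]
We may assume $r\ge0$. Then \eqref{eq:N} yields $T_{2\to1}(\delta)\le Mr/(1+r)\le M/2$.

\emph{Lower bound.} For $\xi,\epsilon>0$ consider the all-pass filter
\[
H(z)=\frac{z^2-\epsilon z+\xi^2}{z^2+\epsilon z+\xi^2}=1-\hat h(z).
\]
Here $h=2\epsilon\dot y$, where $\ddot y+\epsilon\dot y+\xi^2y=0$, $y(0)=0$ and $\dot y(0)=1$. The energy $\dot y^2+\xi^2y^2$ is nonincreasing, so $|\dot y|\le1$. Also $\dot y(t)\to\cos\xi t$ as $\epsilon\to0$. By \eqref{eq:impulse} and dominated convergence, $(1-r)/\epsilon\to f(\xi)$ and $N_\delta(H)/\epsilon\to M_\delta(\xi)f(\xi)$. Thus $T_{2\to1}(\delta)\to M_\delta(\xi)/2$. Since $M_\delta$ is even and continuous, the formula follows.

\emph{Vanishing.} If $M=0$, then $\psi=0$ and hence $R_\delta\equiv0$. The converse is immediate. Finally, $R_\delta\equiv0$ for all $\delta$ is the functional equation of the exponential.
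\end{IEEEproof}

For Gaussian drivers, the exponential ACF is equivalent to the Markov property~\cite{Doob42}. The vanishing backward flow found in~\cite{dth24} for the Ornstein-Uhlenbeck delay model thus extends to every $H\in\mS$. Every other kernel admits a positive backward flow at some step.

The frequency $\xi=0$ shows that the supremum is always at least
\begin{equation}
\label{eq:Tstar}
T^\ast_\delta\triangleq\frac{M_\delta(0)}{2}
=\frac{1}{\tau_c\,\delta}\int_0^\delta\rho(t)\,\di t-\frac{1-\rho(\delta)}{2\delta}.
\end{equation}
For mean-square differentiable drivers, $T^\ast_\delta\to1/\tau_c$ as $\delta\to0$. In the next section we show that \eqref{eq:Tstar} is the exact supremum on $\mL$.

\section{Exact Range of the Backward IFR}
\label{sec:range}

\subsection{The extremal filter}

For $a>0$, define the \emph{first-order all-pass filter}
\[
B_a(z)\triangleq\frac{z-a}{z+a},\qquad
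B_aX_1(t)=X_1(t)-2a\int_0^\infty e^{-au}X_1(t-u)\,\di u .
\]
Its zero-lag correlation is
\begin{equation}
\label{eq:ra}
c_{B_a}(0)=1-2a\hrho(a)=\frac1{2\pi}\int_\R\frac{\wm^2-a^2}{\wm^2+a^2}\,f(\wm)\,\di\wm .
\end{equation}
This decreases continuously and strictly from $1$ to $-1$ as $a$ runs through $(0,\infty)$. In particular, $\hrho(a)>0$. For $-1<r<1$, let $a(r)$ be the unique solution of
\begin{equation}
\label{eq:a}
2a\hrho(a)=1-r .
\end{equation}

\begin{theorem}[Optimality of the first-order all-pass filter]
\label{theor:allpass}
Let $H\in\mS$ satisfy $c_H(0)=r\in(-1,1)$, and put $a=a(r)$.
\begin{enumerate}
\item If $\rho\in\mL$, then $c_H(\delta)\le c_{B_a}(\delta)$ for every $\delta>0$.
\item If $\rho\in\mC$, then $\rho$ and $c_H$ are continuously differentiable on $[0,\infty)$, and $c_H'(0_+)\le c_{B_a}'(0_+)$.
\end{enumerate}
Unless $\rho$ is exponential, equality in (1) for some $\delta$, or equality in (2), implies $H=B_a$.
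\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:allpass}.
\end{IEEEproof}

\subsection{IFR range at fixed correlation}

For $\rho\in\mC$ put $\gamma\triangleq-\rho'(0_+)\ge0$. This constant is zero for mean-square differentiable drivers. For $a\ge0$ define
\[
\Delta_\delta(a)\triangleq\frac{\hat R_\delta(a)}{\hrho(a)}\quad(\delta>0),
\qquad
\Delta_0(a)\triangleq\frac1{\hrho(a)}-a-\gamma .
\]
The identity $\delta\hat R_\delta(a)=[\rho(\delta)-e^{a\delta}]\hrho(a)+e^{a\delta}\int_0^\delta e^{-at}\rho\,\di t$ shows that $\Delta_\delta(a)\to\Delta_0(a)$ as $\delta\to0$. We have $\Delta_\delta(0)=2T^\ast_\delta$ for all $\delta\ge0$, where
\[
T^\ast_0\triangleq\frac1{\tau_c}-\frac\gamma2 .
\]

\begin{theorem}[Exact range]
\label{theor:range}
Assume either that $\delta>0$ and $\rho\in\mL$, or that $\delta=0$ and $\rho\in\mC$. Define
\begin{equation}
\label{eq:U}
U_\delta(r)\triangleq\frac{r}{1+r}\,\Delta_\delta\big(a(r)\big),\qquad -1<r<1 .
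\end{equation}
The values of $T_{2\to1}(\delta)$ over all non-amplifying one-way couplings with zero-lag correlation $r$ form exactly the interval
\[
\big[\,U_\delta(-|r|),\;U_\delta(|r|)\,\big].
\]
The endpoints are attained by the filters $B_{a(r)}$ and $-B_{a(-r)}$. Every value in the interval is attained by a Gaussian pair with $\rho_{2,2}=\rho$.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{theor:allpass}(2), the limit $N_0(H)\triangleq\lim_{\delta\to0}N_\delta(H)=c_H'(0_+)+\gamma c_H(0)$ exists. Thus $T_{2\to1}(\delta)=rN_\delta(H)/(1-r^2)$ also for $\delta=0$.

The set $\{H\in\mS:c_H(0)=r\}$ is convex, so its image under $N_\delta$ is an interval. By Theorem~\ref{theor:allpass}, the maximum is attained at $B_{a(r)}$. We apply \eqref{eq:impulse} with $h(t)=2ae^{-at}$, use \eqref{eq:a}, and pass to the limit when $\delta=0$. The maximum is then
\begin{equation}
\label{eq:maxN}
N_\delta(B_{a(r)})=(1-r)\,\Delta_\delta\big(a(r)\big).
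\end{equation}
It is nonnegative, because the constant filter $H=r$ has $N_\delta(H)=0$. By the symmetry $H\mapsto-H$, the minimum is attained at $-B_{a(-r)}$ and equals $-(1+r)\Delta_\delta(a(-r))$.

Multiplication by $r/(1-r^2)$ gives the endpoints $U_\delta(r)$ and $U_\delta(-r)$. Their order follows from $\Delta_\delta\ge0$. The Gaussian realization was described after Definition~\ref{defi:oneway}.
\end{IEEEproof}

\begin{corol}[One nat per correlation time]
\label{corol:onenat}
Under the assumptions of Theorem~\ref{theor:range}, every $H\in\mS$ satisfies
\begin{equation}
\label{eq:tangent}
N_\delta(H)\le2T^\ast_\delta\,[1-c_H(0)] .
\end{equation}
Hence every non-amplifying one-way coupling satisfies
\begin{equation}
\label{eq:onenat}
T_{2\to1}(\delta)\le\frac{2|r|}{1+|r|}\,T^\ast_\delta<\frac1{\tau_c}.
\end{equation}
The supremum of $T_{2\to1}(\delta)$ over these couplings is $T^\ast_\delta$. If $X_1$ is mean-square differentiable and $\delta=0$, the supremum is exactly $1/\tau_c$.
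\end{corol}

\begin{IEEEproof}
Let $-1<r<r'<1$ and $\vartheta=(1-r')/(1-r)$. The filter $\vartheta B_{a(r)}+1-\vartheta$ lies in $\mS$. It has zero-lag correlation $r'$ and $N_\delta=(1-r')\Delta_\delta(a(r))$. Comparison with the maximum \eqref{eq:maxN} at $r'$ shows that $\Delta_\delta(a(r))$ is nondecreasing in $r$.

As $r\to1$, we have $a(r)\to0$ and $\Delta_\delta(a(r))\to\Delta_\delta(0)=2T^\ast_\delta$. This proves \eqref{eq:tangent} for $|c_H(0)|<1$. The remaining filters are $H=\pm1$, for which $N_\delta=0$. It also shows that $U_\delta(r)\to T^\ast_\delta$.

Taking $r\ge0$ in \eqref{eq:N} gives the first inequality in \eqref{eq:onenat}. The second holds because $|r|<1$ and $0\le T^\ast_\delta\le1/\tau_c$.
\end{IEEEproof}

\begin{rem}[Memory function]
Since $\hrho(a)=1/[a+\gamma+\Delta_0(a)]$, the function $\Delta_0$ is the Laplace transform of the driver's memory function in the sense of Mori~\cite{Mori65}. By \eqref{eq:U}, the extreme backward flow is this transform evaluated at the rate $a(r)$, multiplied by $r/(1+r)$.
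\end{rem}

\begin{rem}[A condition on the kernel is needed]
\label{rem:cauchy}
The Cauchy kernel $\rho(t)=1/(1+t^2)$ has $f(\wm)=\pi e^{-|\wm|}$ and $\tau_c=\pi$. As $\delta\to0$, we have $R_\delta\to-\rho'$ in $L^1$. Therefore, for $\xi>0$,
\[
\frac{M_\delta(\xi)}{2}\;\longrightarrow\;\frac{e^{\xi}}{\pi}\Big[1-\xi\int_0^\infty\rho(t)\sin(\xi t)\,\di t\Big].
\]
The limit equals $[1+\xi+o(\xi)]/\pi$ as $\xi\to0_+$. By Theorem~\ref{theor:general}, the backward IFR can exceed $1/\tau_c$ for this kernel at all sufficiently small steps.
\end{rem}

\section{Connection Between IFR and Granger Causality}
\label{sec:wgc}

Suppose that both processes have the same nondeterministic ACF in $\mL$. By Lemma~\ref{lemma:granger}, a value of $T_{2\to1}(\delta)$ outside the interval of Theorem~\ref{theor:range}, at any step, proves that $X_2$ Granger-causes $X_1$. For differentiable processes, the antisymmetry of the IFR gives a complete classification.

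\begin{theorem}[Three IFR regimes]
\label{theor:regimes}
Let $X_1$ and $X_2$ be nondeterministic and mean-square differentiable, with a common positive ACF $\rho\in\mC$ and $0<|r|<1$. Label them so that $\mT\triangleq\mT_{1\to2}\ge0$. Define
\[
T^-\triangleq\frac{|r|}{2\hrho\big(a(|r|)\big)},\qquad
T^+\triangleq\frac{|r|}{2\hrho\big(a(-|r|)\big)} .
\]
Then $T^-<T^+$ and $T^-<1/\tau_c$. Moreover:
\begin{enumerate}
\item If $\mT\le T^-$, the triple $(\rho,r,\mT)$ does not determine the direction. It is realized by a Gaussian pair in which $X_2$ does not Granger-cause $X_1$, and by one in which $X_1$ does not Granger-cause $X_2$.
\item If $T^-<\mT\le T^+$, then $X_1$ Granger-causes $X_2$. The triple is realized by a Gaussian pair in which $X_2$ does not Granger-cause $X_1$.
\item If $\mT>T^+$, each process Granger-causes the other. Such pairs exist for every $\rho$ and $r$ as above.
\end{enumerate}
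\end{theorem}

\begin{IEEEproof}
Since $\gamma=0$, equation \eqref{eq:a} gives $\Delta_0(a(r))=(1+r)/[2\hrho(a(r))]$. Hence $T^-=U_0(|r|)$ and $T^+=-U_0(-|r|)$. Positivity of $\rho$ makes $\hrho$ strictly decreasing, so $T^-<T^+$. Corollary~\ref{corol:onenat} gives $T^-<1/\tau_c$.

By Lemma~\ref{lemma:granger} and Theorem~\ref{theor:range}, the values of $\mT_{2\to1}=-\mT$ that occur without WGC from $X_2$ to $X_1$ are exactly those in $[-T^+,T^-]$. For $\mT\ge0$ this means $\mT\le T^+$. With the indices exchanged, absence of WGC from $X_1$ to $X_2$ is possible exactly when $\mT\le T^-$. This proves everything except the existence claim in (3).

For that claim we may assume $r>0$. Let $G(\wm)=(k-\imath\wm)/|k-\imath\wm|$, and choose $k>0$ by continuity so that $\frac1{2\pi}\int Gf=r$. The process $X_2=GX_1$ has ACF $\rho$, and
\[
kr-\rho_{2,1}'(0)=\frac1{2\pi}\int_\R G\,(k+\imath\wm)f\,\di\wm=\frac1{2\pi}\int_\R|k+\imath\wm|f\,\di\wm .
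\]
Any other real filter of gain at most one makes the first integral strictly smaller. This applies to $-B_{a(-r)}$, which has the same $r$ and gives $\mT=T^+$. Therefore $G$ gives $\mT=-r\rho_{2,1}'(0)/(1-r^2)>T^+$.
\end{IEEEproof}

As $|r|\to1$, the lower threshold $T^-$ tends to $1/\tau_c$. The upper threshold diverges. Indeed, \eqref{eq:ra} gives $1-|r|\sim2\lambda_2/a(-|r|)^2$, and so $T^+\sim\sqrt{\lambda_2/[2(1-|r|)]}$.

The next result allows unequal spectra and an arbitrary amount of feedback.

\begin{theorem}[IFR bound in terms of WGC]
\label{theor:robust}
Let $X_1$ be nondeterministic and mean-square differentiable, with $\rho\in\mC$. Let $X_2$ have a spectral density $f_2\le g^2f$, where $g>0$. With $\kappa\triangleq2/\tau_c$,
\begin{equation}
\label{eq:robust}
\mT_{2\to1}\le\frac{|r|}{1-r^2}\Big[\kappa\,(g-|r|)+g\,\eta\,\Big(\kappa+\sqrt{\kappa^2+\lambda_2}\Big)\Big].
\end{equation}
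\end{theorem}

\begin{IEEEproof}
Replacing $X_2$ by $-X_2$ if necessary, assume $r\ge0$. Take $G$ and $H$ from Lemma~\ref{lemma:granger}. Then
\[
\rho_{2,1}'(0)+\kappa r=\frac1{2\pi}\int_\R H\,(\kappa-\imath\wm)f\,\di\wm+\frac1{2\pi}\int_\R(G-H)(\kappa-\imath\wm)f\,\di\wm .
\]
By \eqref{eq:tangent} with $\delta=0$, applied to $H/[g(1+\eta)]$, the first term is at most $\kappa g(1+\eta)$. By the Cauchy-Schwarz inequality, the second is at most $g\eta\sqrt{\kappa^2+\lambda_2}$. Subtract $\kappa r$ and multiply by $r/(1-r^2)$.
\end{IEEEproof}

For $g=1$ and $\eta=0$, inequality \eqref{eq:robust} reduces to \eqref{eq:onenat}. In general it converts an excess of IFR into a lower bound on $\eta$. We do not claim that the coefficient of $\eta$ is optimal.

\section{Examples}
\label{sec:examples}

\subsection{Mat\'ern covariance}

For $f\propto(\lambda^2+\wm^2)^{-\nu-1/2}$ we have $\tau_c=2\sqrt\pi\,\Gamma(\nu+\tfrac12)/[\lambda\Gamma(\nu)]$. If $\nu>1/2$, then $\gamma=0$, and the supremum of the continuous-sampling backward IFR is
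\[
T^\ast_0=\frac{\lambda\,\Gamma(\nu)}{2\sqrt\pi\,\Gamma(\nu+\frac12)} .
\]
This tends to $\lambda/2$ as $\nu\downarrow1/2$. At $\nu=1/2$, however, $\gamma=\lambda$ and $T^\ast_0=0$. The jump arises in the limit $\delta\to0$, since \eqref{eq:Tstar} is continuous in $\nu$ at each fixed step.

\subsection{Damped harmonic oscillator}

Let $\ddot X_1+\mu\dot X_1+\wm_0^2X_1$ be white noise, with $\mu,\wm_0>0$. Then $\hrho(a)=(a+\mu)/(a^2+\mu a+\wm_0^2)$, $\tau_c=2\mu/\wm_0^2$, and $\Delta_0(a)=\wm_0^2/(a+\mu)$. Equation \eqref{eq:a} becomes $a(a+\mu)=\wm_0^2(1-r)/(1+r)$, which gives
\[
U_0(r)=\frac{2\wm_0^2\,r}{\mu(1+r)+\sqrt{\mu^2(1+r)^2+4\wm_0^2(1-r^2)}} .
\]
This formula shows directly that $T^-<T^+$. Positivity of $\rho$ was used only for that inequality, so Theorem~\ref{theor:regimes} also holds for underdamped oscillators.

Critical damping, $\mu=2\wm_0$, gives the Mat\'ern kernel with $\nu=3/2$. Its thresholds, in nats per correlation time, are as follows.
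\begin{center}
\begin{tabular}{c|ccc}
$|r|$ & $0.5$ & $0.9$ & $0.99$\\\hline
$\tau_cT^-$ & $0.619$ & $0.935$ & $0.994$\\
$\tau_cT^+$ & $1.333$ & $6.579$ & $26.15$
\end{tabular}
\end{center}
This case admits an independent check. For $\rho(t)=(1+|t|)e^{-|t|}$ we have $r=H(1)-H'(1)$ and $v\triangleq c_H'(0)=H'(1)$. The Schwarz-Pick inequality $2|H'(1)|\le1-H(1)^2$ gives $v\le\sqrt{2(1+r)}-(1+r)$. This agrees with the formula for $U_0$ at $\mu=2$, $\wm_0=1$.

\subsection{Square exponential covariance}

For $\rho(t)=e^{-t^2/\tau_0^2}$ we have $\tau_c=\sqrt\pi\,\tau_0$. The first experiment in~\cite{dth24} uses this ACF for both processes, with $\tau_0=0.05$, and has $\mT_{1\to2}\approx23.4$. Since $1/\tau_c\approx11.3$, no non-amplifying one-way coupling from $X_2$ to $X_1$ can produce that value. This kernel is deterministic, so the conclusion concerns causal filters rather than WGC.

\section{Discussion}
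\label{sec:discussion}

\subsection{Interpretation of sign and magnitude}

For differentiable processes, the sign of the IFR does not by itself identify the driver. The response $B_aX_1$ with small $a$ has the same ACF as $X_1$ and involves no feedback, yet its flow toward $X_1$ is positive. The error persists in the large-sample limit, so testing the IFR against zero cannot remove it.

Under the assumptions of Theorem~\ref{theor:regimes}, the appropriate reference value is $T^-$. A flow above $T^-$ implies WGC in the indicated direction, and no smaller threshold has this property. The simpler criterion $\tau_c\mT\ge1$ is sufficient, and it requires no kernel parameter other than the correlation time.

\subsection{Limitations of the analysis}

The results concern population values of the bivariate statistic \eqref{eq:ifr}. A finite-sample test must also account for errors in the estimates of $r$, $\rho$ and the IFR. WGC is understood in the linear sense and in continuous time, and it does not exclude a hidden common cause.

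The bound \eqref{eq:onenat} is one-sided, since negative backward flows can be large. It can fail outside our kernel classes (Remark~\ref{rem:cauchy}) and for amplifying responses (Proposition~\ref{propo:gain}). We have not characterized all the kernels for which it holds.

We have also not determined the exact range for two prescribed, unequal spectra. Theorem~\ref{theor:robust} gives a bound when their ratio is bounded. Alternatively, suppose that both processes are nondeterministic, with spectral densities $|w_1|^2,|w_2|^2$ and outer factors $w_1,w_2$. Let $w$ be the outer factor of a Mat\'ern spectrum with $\nu>1$. The filters $w/w_i$ give both processes that spectrum and leave their past spaces unchanged. Theorem~\ref{theor:regimes} then applies to the filtered pair whenever its zero-lag correlation differs from $0$ and $\pm1$, and any WGC it detects is present in the original pair.

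\section{Conclusion}
\label{sec:conclusion}

We determined the exact range of the backward equilibrium IFR for non-amplifying one-way couplings, at every sampling step for kernels in $\mL$ and in the continuous-sampling limit for kernels in $\mC$ (Theorem~\ref{theor:range}). First-order all-pass filters attain the endpoints (Theorem~\ref{theor:allpass}), and the backward flow stays below one nat per correlation time (Corollary~\ref{corol:onenat}). For differentiable, nondeterministic processes with a common positive kernel in $\mC$, this identifies exactly which IFR values imply Granger causality (Theorem~\ref{theor:regimes}). In that setting it supplies a connection between IFR and WGC of the kind asked for in~\cite{dth24}.

\appendices

\section{Proof of Lemma~\ref{lemma:classes}: Properties of the kernel classes}
\label{app:classes}

\begin{IEEEproof}
(1) The moment assumption justifies Fubini's theorem. The left side of \eqref{eq:sine} becomes
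\[
2\int_0^\infty\rho(u)\int_0^u\sin(\wm t)\cos\big(\xi(u-t)\big)\,\di t\,\di u
=2\wm\int_0^\infty\rho(u)\,\frac{\cos\xi u-\cos\wm u}{\wm^2-\xi^2}\,\di u .
\]
This is the middle expression in \eqref{eq:sine}. The last expression follows from the definition of $P$.

(2) Put $p_s(t)=(4\pi s)^{-1/2}e^{-t^2/4s}$ and $e_s(t)=-p_s'(t)=tp_s(t)/(2s)$. Then
\begin{equation}
\label{eq:es}
\int_0^\infty e_s(t)\,\di t=(4\pi s)^{-1/2},\qquad
2\int_0^\infty e_s(t)\sin(\wm t)\,\di t=\wm e^{-s\wm^2}.
\end{equation}
For $s_1<s_2$, the ratio $e_{s_1}(t)/e_{s_2}(t)$ is decreasing in $t>0$.

Suppose first that $f$ has a mixing density $m$. An integrable log-concave function is bounded by $Ce^{-cs}$ for some $C,c>0$. Hence $\rho=\int m(s)p_s\,\di s$ is positive and has a finite first absolute moment. Also $D=\int m(s)e_s\,\di s>0$ on $t>0$. Define
\[
m_\xi(s)\triangleq\int_0^\infty m(s+u)e^{-u\xi^2}\,\di u .
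\]
Integrate the identity
\[
\frac{e^{-u\xi^2}-e^{-u\wm^2}}{\wm^2-\xi^2}=\int_0^ue^{-s\wm^2-(u-s)\xi^2}\,\di s
\]
against $m(u)\,\di u$. This gives
\begin{equation}
\label{eq:mxi}
\frac{f(\xi)-f(\wm)}{\wm^2-\xi^2}=\int_0^\infty e^{-s\wm^2}m_\xi(s)\,\di s .
\end{equation}
It follows that
\begin{equation}
\label{eq:Kmix}
K(t,\xi)=2\int_0^\infty m_\xi(s)e_s(t)\,\di s,\qquad t>0,
\end{equation}
because both sides are continuous and integrable on $t>0$, and by \eqref{eq:sine}, \eqref{eq:es} and \eqref{eq:mxi} they have the same sine transform.

For $s_1<s_2$ and $u>0$, log-concavity gives $m(s_1+u)m(s_2)\ge m(s_2+u)m(s_1)$. Therefore
\[
W(s_1,s_2)\triangleq m_\xi(s_1)m(s_2)-m_\xi(s_2)m(s_1)\ge0 .
\]
Let $0<t_1<t_2$. Expanding the products and symmetrizing, as in the basic composition formula of~\cite{Karlin68}, we obtain
\begin{multline}
\label{eq:comp}
K(t_1,\xi)D(t_2)-K(t_2,\xi)D(t_1)\\
=2\iint_{s_1<s_2}W(s_1,s_2)\big[e_{s_1}(t_1)e_{s_2}(t_2)-e_{s_1}(t_2)e_{s_2}(t_1)\big]\,\di s_1\di s_2\ge0 .
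\end{multline}
This proves the monotonicity.

For $f=Ce^{-s_0\wm^2}$, equations \eqref{eq:mxi} and \eqref{eq:Kmix} hold with $m_\xi(s)=Ce^{-(s_0-s)\xi^2}$ for $s<s_0$ and $m_\xi(s)=0$ otherwise. Here $D=Ce_{s_0}$. The claim follows because $e_s/e_{s_0}$ is decreasing for each $s<s_0$.

(3) For the square exponential kernel, $P$ is an exponential and hence convex. Otherwise \eqref{eq:mxi} gives
\[
f(\xi)\,P[x,\xi^2]=\frac{\int_0^\infty e^{-sx}m_\xi(s)\,\di s}{\int_0^\infty e^{-sx}m(s)\,\di s}.
\]
Repeat the computation \eqref{eq:comp} with $e^{-sx}$ in place of $e_s(t)$. The bracket is now negative, so the ratio is nondecreasing in $x$. Thus the chord slopes of $P$ are nondecreasing, and $P$ is convex.

Finally, let $\rho\in\mC$. Then $P$ is positive, continuous and convex, and it tends to infinity by the Riemann-Lebesgue lemma. Hence $P(x)\ge c(1+x)$ for some $c>0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{theor:allpass}: Optimality of the first-order all-pass filter}
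\label{app:allpass}

The following lemma constructs the dual solution by reflecting an auxiliary function about the origin. For $\rho\in\mC$, Lemma~\ref{lemma:classes} gives $(1+|\wm|)f\in L^2$. Hence $\rho$ and every $c_H$ belong to the Sobolev space $W^{1,2}(\R)$.

\begin{lemma}[Reflection]
\label{lemma:reflection}
Let $\rho\in\mC$ and $a>0$. Let $q\in L^1\cap L^2(0,\infty)$ be real, and put $L(\wm)\triangleq-(a+\imath\wm)^2\hat q(\imath\wm)$. Assume that
\begin{enumerate}
\item[(i)] $L(\wm)+\imath\theta\wm$ is bounded for some $\theta\ge0$;
\item[(ii)] $\int_0^\infty q\rho'\,\di t=0$;
\item[(iii)] $\chi(\xi)\triangleq\int_0^\infty q(t)K(t,\xi)\,\di t\ge0$ for all $\xi$.
\end{enumerate}
Then $\psi\triangleq(a^2+\wm^2)\chi$ is integrable. For every $H\in\mS$,
\begin{equation}
\label{eq:cert}
(HLf)^\vee=(H\overline{B_a}\,\psi)^\vee\quad\text{almost everywhere on }s>0 .
\end{equation}
The right side is continuous. Its value $\Lambda(H)$ at $s=0$ satisfies $\Lambda(H)\le\Lambda(B_a)$, with equality only if $H=B_a$ or $\chi\equiv0$.
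\end{lemma}

\begin{IEEEproof}
Define
\[
\phi(s)\triangleq\int_0^\infty q(t)\rho(t+s)\,\di t=(\hat qf)^\vee(s).
\]
This function is integrable. By (i), $(1+\wm^2)\hat qf\in L^2$, so $\phi\in W^{2,2}(\R)$. By (ii), $\phi'(0)=0$. The even function $\phi(|s|)$ therefore also lies in $W^{2,2}(\R)$. Its Fourier transform is $\chi$, so $\chi$ is continuous and $\psi\in L^2$.

The function $(\hat qf-\chi)^\vee(s)=\phi(s)-\phi(|s|)$ vanishes for $s>0$. Apply $(a-\partial_s)^2$, which multiplies the transform by $(a+\imath\wm)^2=-(a^2+\wm^2)\overline{B_a}$. We obtain
\[
Lf-\overline{B_a}\,\psi\in\mH^2 .
\]
Multiplication by $H$ proves \eqref{eq:cert} in the $L^2$ sense.

To show that $\psi$ is integrable, take $H=B_a$, so that $B_aLf-\psi\in\mH^2$. Integrate this function against $1/(1+\imath\epsilon\wm)\in\mH^2$, where $\epsilon>0$, and take real parts:
\[
\int_\R\frac{\psi}{1+\epsilon^2\wm^2}\,\di\wm=\int_\R\re\Big[\frac{B_aL}{1+\imath\epsilon\wm}\Big]f\,\di\wm .
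\]
By (i), $B_aL+\imath\theta\wm$ is bounded. Also $\re[-\imath\theta\wm/(1+\imath\epsilon\wm)]\le0$. The right side is thus bounded above uniformly in $\epsilon$. Since $\psi\ge0$, monotone convergence gives $\psi\in L^1$.

The right side of \eqref{eq:cert} is therefore continuous. It is real, because $\psi$ is even and the filters are real. Finally,
\[
\Lambda(B_a)-\Lambda(H)=\frac1{2\pi}\int_\R\big[1-\re(H\overline{B_a})\big]\psi\,\di\wm\ge0 .
\]
If equality holds and $\chi\not\equiv0$, then $H=B_a$ on a set of frequencies of positive measure. Boundary uniqueness in $\mH^\infty$ then gives $H=B_a$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theor:allpass}]
(1) Let $\rho\in\mL$ and fix $\delta>0$. Put $\ell(t)=e^{a\delta}\max(1-\delta/t,0)$. Let $\beta$ be the mean of $\ell$ with respect to the positive weight $te^{-at}D(t)$ on $(0,\infty)$, and define
\[
q(t)\triangleq te^{-at}\,[\beta-\ell(t)] .
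\]
Then $\hat q(z)=(\beta-e^{-z\delta})/(z+a)^2$ and $L(\wm)=e^{-\imath\wm\delta}-\beta$. Condition (i) holds with $\theta=0$, and (ii) holds by the choice of $\beta$.

Since $0<\beta<e^{a\delta}$, there is a $t_0>\delta$ such that $q>0$ on $(0,t_0)$ and $q<0$ on $(t_0,\infty)$. Using $\int qD=0$, we can write
\begin{equation}
\label{eq:chi1}
\chi(\xi)=\int_0^\infty q(t)D(t)\Big[\frac{K(t,\xi)}{D(t)}-\frac{K(t_0,\xi)}{D(t_0)}\Big]\di t .
\end{equation}
The integrand is nonnegative by Lemma~\ref{lemma:classes}(2), so (iii) holds.

Here $(HLf)^\vee(s)=c_H(s+\delta)-\beta c_H(s)$, which is continuous. Lemma~\ref{lemma:reflection} gives
\[
c_H(\delta)-\beta c_H(0)\le c_{B_a}(\delta)-\beta c_{B_a}(0).
\]
The inequality in (1) follows because $c_H(0)=c_{B_a}(0)=r$.

Suppose that equality holds and $H\ne B_a$. Then $\chi(0)=0$, and \eqref{eq:chi1} forces $K(t,0)/D(t)$ to be constant. Thus $\int_t^\infty\rho=-c\rho'(t)$ for some $c>0$, so $\rho=c\rho''$ on $t>0$. Since $\rho$ is bounded, it is exponential.

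(2) Let $\rho\in\mC$. Choose $b>0$ such that
\[
n(\wm)\triangleq\frac{\wm^2(b-\wm^2)}{(a^2+\wm^2)^2}
\qquad\text{satisfies}\qquad
\int_\R nf\,\di\wm=0 .
\]
Put $k=(b-a^2)/(2a)$ and $q(t)\triangleq[1-(a+k)t]e^{-at}$. Then $\hat q(z)=(z-k)/(z+a)^2$ and $L(\wm)=k-\imath\wm$, so (i) holds with $\theta=1$. A direct calculation gives $\wm\im\hat q(\imath\wm)=n(\wm)$. By Parseval's identity, $\int_0^\infty q\rho'\,\di t=\frac1{2\pi}\int_\R nf\,\di\wm=0$, which is (ii).

The sine transform of $q$ is $-n(\wm)/\wm$. The function $K(\cdot,\xi)$ is bounded and integrable, with sine transform \eqref{eq:sine}. For $\xi^2\ne b$, Parseval's identity and $\int nf=0$ give
\begin{align*}
\chi(\xi)&=-\frac{2f(\xi)}{\pi}\int_0^\infty n(\wm)f(\wm)\,P[\wm^2,\xi^2]\,\di\wm\\
&=\frac{2f(\xi)}{\pi}\int_0^\infty n(\wm)f(\wm)\,\big(P[b,\xi^2]-P[\wm^2,\xi^2]\big)\,\di\wm .
\end{align*}
Both $n(\wm)$ and, by convexity of $P$, the last factor are nonnegative for $\wm^2<b$ and nonpositive for $\wm^2>b$. Hence $\chi(\xi)\ge0$. The case $\xi^2=b$ follows by continuity, which proves (iii).

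Here $(HLf)^\vee=c_H'+kc_H$, with the derivative understood weakly. By \eqref{eq:cert}, $c_H'$ agrees almost everywhere on $s>0$ with a function that is continuous on $[0,\infty)$. Thus $c_H$ is continuously differentiable there for every $H\in\mS$. This includes $H=1$, for which $c_H=\rho$. Lemma~\ref{lemma:reflection} now gives
\[
c_H'(0_+)+kc_H(0)\le c_{B_a}'(0_+)+kc_{B_a}(0),
\]
and the inequality in (2) follows.

If equality holds and $H\ne B_a$, then $\psi\equiv0$. Equation \eqref{eq:cert} for the constant filter $1$ then reads $\rho'+k\rho=0$ on $s>0$, so $\rho$ is exponential.
\end{IEEEproof}

\end{document}
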